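# A Short Proof of the Response of Autoregressive Moving Average Graph Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autoregressive moving average (ARMA) graph filters realize rational frequency responses through local exchanges between nodes. Isufi, Loukas, Simonetto and Leus characterized them in five theorems, covering first-order, parallel and periodic recursions with constant or time-varying inputs. We derive all five from one scalar identity: in each graph frequency, the recursion and its claimed output obey the same difference equation, so their difference is a geometric sequence. The proof inverts no matrix and sums no infinite series. It gives explicit error bounds and the exact stability condition of the periodic filter, whose published condition is insufficient. The same subtraction describes the filter on time-varying graphs without a diagonalizability assumption, and supplies a term missing from the published bound for that setting.

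## I. Introduction

Signal processing on graphs studies data indexed by the nodes of a network. Its basic operation is the *graph filter*, which rescales the components of a signal along the eigenvectors of a graph Laplacian [3]. Polynomial responses can be computed by finitely many exchanges between neighbors. For rational responses, Loukas, Simonetto and Leus [2] proposed the parallel and periodic ARMA recursions, which were developed further by Isufi, Loukas, Simonetto and Leus [1].

The main theorem of [1], stated there in three parts (Theorems 1–3), is that these recursions converge linearly to explicit rational responses from every initial state. Theorems 4 and 5 of [1] extend the responses to inputs that change over time.

Earlier proofs mostly solve the recursion and then simplify the solution. For a constant input, [1] expands the iteration, sums a Neumann series and diagonalizes the resulting inverse. Bianchi et al. [4] follow this route for the response, and use a contraction argument for a nonlinear variant. Emirov et al. [5] obtain the convergence of the parallel filter from a general inverse filtering theorem, proved with a Neumann series and Gelfand's formula. Time-varying inputs receive separate treatments in [1] and [2]. Here we never solve the recursion. We only check that the claimed output satisfies it.

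The paper makes two contributions.

*(i) One proof of all five responses (Sections III and IV-A).* We obtain Theorems 1–5 of [1] from the single identity (9), for arbitrary complex coefficients and initial states. The periodic stability condition printed in [1] admits divergent filters. We replace it with a necessary and sufficient one, so that every case in which the convergence claim is true is covered.

*(ii) Time-varying graphs (Section IV-B).* We recover the joint-Laplacian description of [1] without assuming an eigendecomposition. We also correct the bound of [1, Theorem 6], which is false as stated.

The ingredients are classical. Subtracting a fixed point is the textbook treatment of stationary iterations [6, Ch. 4], and for a first-order filter with constant input we save only the matrix inverse and its diagonalization. Grouping the steps of a period is standard for periodic systems [7]. Both this grouping and the restriction to one eigenvector occur in parts of [1]. The simplification comes from performing these two steps first, after which all five results need the same subtraction.

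Section V gives the counterexamples, and Section VI concludes.

**Notation and terminology.** Bold lowercase and uppercase letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean or spectral norm. Signals and filter coefficients are complex. Convergence is *linear* if the error is bounded by a decaying geometric sequence. Numbered results of [1] refer to its arXiv version.

## II. Preliminaries

Let $\mathbf L$ be a real symmetric $N\times N$ matrix representing an undirected graph, such as the discrete Laplacian $\mathbf L_{\rm d}$, the normalized Laplacian $\mathbf L_{\rm n}$, or a shift of either. As in [1], the eigenvalues of all admissible graphs lie in a fixed interval $[\lambda_{\min},\lambda_{\max}]$. Thus $\|\mathbf L\|\le\varrho=\max\{|\lambda_{\min}|,|\lambda_{\max}|\}$.

**Graph Fourier transform.** By the spectral theorem, $\mathbf L$ has a real orthonormal eigenbasis $\mathbf u_1,\dots,\mathbf u_N$ with eigenvalues $\lambda_1,\dots,\lambda_N$. In particular, $\mathbf u_n^{\mathsf T}\mathbf L=\lambda_n\mathbf u_n^{\mathsf T}$ and $\|\mathbf x\|^2=\sum_n|\mathbf u_n^{\mathsf T}\mathbf x|^2$. This is the only outside result we use.

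**Graph filters.** The filter with frequency response $H(\lambda)$ is

$$H(\mathbf L)\mathbf x=\sum_{n=1}^N H(\lambda_n)\,(\mathbf u_n^{\mathsf T}\mathbf x)\,\mathbf u_n. \tag{1}$$

**Joint filters.** For an input $\mathbf x_0,\mathbf x_1,\dots$, let $X_n(z)=\sum_{t\ge0}(\mathbf u_n^{\mathsf T}\mathbf x_t)z^{-t}$. The filter with joint transfer function $H(z,\lambda)$ returns the sequence $\mathbf z^*_t$ whose corresponding transforms are $H(z,\lambda_n)X_n(z)$. We read these as formal power series in $z^{-1}$, so the input needs no growth condition.

## III. ARMA Graph Filters

We show the idea on the first-order filter and then prove the general theorem. The recursions are written with a time-dependent input so that they also serve in Section IV.

### A. ARMA$_1$ graph filters

The first-order recursion is

$$\mathbf y_{t+1}=\psi\mathbf L\mathbf y_t+\varphi\mathbf x_t,\qquad \mathbf z_{t+1}=\mathbf y_{t+1}+c\mathbf x_t. \tag{2}$$

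For a constant input, its component at graph frequency $\lambda$ is $y_{t+1}=\psi\lambda y_t+\varphi x$. If $|\psi\lambda|<1$ and $g=\varphi/(1-\psi\lambda)$, this equation is the same as

$$y_{t+1}-gx=\psi\lambda\,(y_t-gx).$$

Both the response $c+g$ and the rate $|\psi\lambda|$ can be read from this line.

### B. ARMA$_K$ graph filters

**Parallel filters.** These add $K$ first-order branches, with $K=1$ giving (2):

$$\mathbf y^{(k)}_{t+1}=\psi^{(k)}\mathbf L\mathbf y^{(k)}_t+\varphi^{(k)}\mathbf x_t,\qquad \mathbf z_{t+1}=\sum_{k=1}^K\mathbf y^{(k)}_{t+1}+c\mathbf x_t. \tag{3}$$

**Periodic filters.** These keep one state and use coefficients of period $K$:

$$\mathbf y_{t+1}=(\theta_t\mathbf I+\psi_t\mathbf L)\mathbf y_t+\varphi_t\mathbf x_t,\qquad \mathbf z_{t+1}=\mathbf y_{t+1}+c\mathbf x_t. \tag{4}$$

The output is read at times $K,2K,\dots$. With empty products equal to one, put

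$$a(\lambda)=\prod_{\tau=0}^{K-1}(\theta_\tau+\psi_\tau\lambda),\qquad b_k(\lambda)=\varphi_k\prod_{\tau=k+1}^{K-1}(\theta_\tau+\psi_\tau\lambda),\qquad q=\max_n|a(\lambda_n)|. \tag{5}$$

**Theorem 1** (cf. [1, Theorems 1–3]). *Let $\mathbf x_t=\mathbf x$ be constant. From every initial state, the output converges linearly to $H(\mathbf L)\mathbf x$ in each of the following cases.*

*(i) The parallel filter, with $r_k=-\varphi^{(k)}/\psi^{(k)}$, $p_k=1/\psi^{(k)}$ and*

$$H(\lambda)=c+\sum_{k=1}^K\frac{r_k}{\lambda-p_k},\qquad\text{provided all } |p_k|>\varrho. \tag{6}$$

*(ii) The periodic filter, with*

$$H(\lambda)=c+\frac{\sum_{k=0}^{K-1}b_k(\lambda)}{1-a(\lambda)},\qquad\text{provided } q<1. \tag{7}$$

*Proof.* Consider (4). Fix an eigenpair $(\lambda,\mathbf u)$ and write $y_t=\mathbf u^{\mathsf T}\mathbf y_t$ and $x_t=\mathbf u^{\mathsf T}\mathbf x_t$. Step $t$ multiplies $y_t$ by $\theta_t+\psi_t\lambda$ and adds $\varphi_tx_t$. Over one period, the state collects all $K$ factors and each added term collects the later ones. Hence $y$ solves

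$$v_{t+K}=a\,v_t+\sum_{k=0}^{K-1}b_k\,x_{t+k},\qquad t=0,K,2K,\dots \tag{8}$$

Subtracting any other solution $v$ of (8) cancels the input and leaves

$$\boxed{\,y_{iK}-v_{iK}=a^i\,(y_0-v_0).\,} \tag{9}$$

For a constant input $x$, the constant $v=G(\lambda)x$ with $G=\sum_kb_k/(1-a)$ is a solution. Summing the squared moduli of (9) over the eigenbasis gives

$$\|\mathbf z_{iK}-H(\mathbf L)\mathbf x\|=\|\mathbf y_{iK}-G(\mathbf L)\mathbf x\|\le q^i\,\|\mathbf y_0-G(\mathbf L)\mathbf x\|, \tag{10}$$

which proves (ii).

Each branch of (3) is (4) with period one and $\theta_t=0$. Its $G$ is $G_k=\varphi^{(k)}/(1-\psi^{(k)}\lambda)=r_k/(\lambda-p_k)$, and its $q$ is at most $\varrho/|p_k|<1$. Adding the branches proves (i):

$$\|\mathbf z_t-H(\mathbf L)\mathbf x\|\le\sum_{k=1}^K\big(\varrho/|p_k|\big)^t\,\|\mathbf y_0^{(k)}-G_k(\mathbf L)\mathbf x\|. \qquad\blacksquare \tag{11}$$

*Remark 1 (universality).* Since $\|G_k(\mathbf L)\|\le|r_k|/(|p_k|-\varrho)$, the convergence in (11) is uniform over all admissible graphs of all sizes. The same holds for (10) when $|a|<1$ on $[\lambda_{\min},\lambda_{\max}]$, because $a$ and $G$ are then continuous on this compact interval.

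*Remark 2 (the periodic condition is exact).* Two runs of (4) whose initial states differ by $\mathbf u_n$ have outputs that differ by $a(\lambda_n)^i\mathbf u_n$ at time $iK$. They can share a limit only if $|a(\lambda_n)|<1$. Thus $q<1$ is also necessary.

The condition printed in [1, Theorem 3] is $|a(\varrho)|<1$, although the proof there works with the eigenvalues of $a(\mathbf L)$. The printed condition implies $q<1$ when $\operatorname{Re}(\theta_k\overline{\psi_k})\ge0$ for all $k$, since every factor of $a$ then has its largest modulus on $[-\varrho,\varrho]$ at $\varrho$. Section V shows that it does not suffice in general.

## IV. Time-Variations

Identity (9) holds for every input. To treat a time-varying signal, we therefore only change the solution $v$ that is subtracted.

### A. Joint Graph and Temporal Filters

**Theorem 2** (cf. [1, Theorems 4 and 5]). *The joint transfer functions of the parallel and periodic filters are, respectively,*

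$$H(z,\lambda)=\sum_{k=1}^K\frac{\varphi^{(k)}z^{-1}}{1-\psi^{(k)}\lambda z^{-1}}+cz^{-1}, \tag{12}$$

$$H(z,\lambda)=\frac{\sum_{k=0}^{K-1}b_k(\lambda)z^{k-K}}{1-a(\lambda)z^{-K}}+cz^{-1}. \tag{13}$$

*Precisely, for every input and all $t,i\ge1$, the outputs $\mathbf z^*$ of (12) and (13) satisfy, respectively,*

$$\|\mathbf z_t-\mathbf z_t^*\|\le\sum_{k=1}^K|\psi^{(k)}\varrho|^t\,\|\mathbf y^{(k)}_0\|,\qquad \|\mathbf z_{iK}-\mathbf z^*_{iK}\|\le q^i\,\|\mathbf y_0\|.$$

*The error is thus zero for a zero initial state, and converges linearly to zero for any initial state under the conditions of Theorem 1.*

*Proof.* Consider (13) at one eigenpair, and let $\sum_{t\ge0}v_tz^{-t}=(H-cz^{-1})X$. Clearing the denominator gives

$$(1-az^{-K})\sum_{t\ge0}v_tz^{-t}=\sum_{k=0}^{K-1}b_kz^{k-K}X(z).$$

The coefficient of $z^0$ says that $v_0=0$, and the coefficient of $z^{-t-K}$ is (8). By (9), $y_{iK}-v_{iK}=a^iy_0$. Both outputs add the same term $cx_{iK-1}$, so summing squared moduli over the eigenbasis gives the periodic bound. The parallel bound follows by adding branches of period one. $\blacksquare$

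For the periodic filter the statement concerns the times $iK$, as in [1], since the output is read only then.

Table I lists the steps of the earlier proofs that are no longer needed.

**Table I.** Steps replaced by (8) and (9).

| Result in [1] | Steps in earlier proofs |
|---|---|
| Theorems 1, 2 | A Neumann series [1], [4], [5] or a matrix fixed point [6], then the spectrum of an inverse to identify the response |
| Theorem 3 | Transition matrices and their spectra, then the first-order argument again [1], [2] |
| Theorem 4 | An $NK$-dimensional stacked state, with Kronecker products and a series [1] or a block resolvent [2] |
| Theorem 5 | Expansion of the whole input history, regrouping by periods, and a limit of geometric sums [1] |

### B. Time-Varying Graphs and Signals

When the graph changes there may be no common eigenbasis, but two solutions can still be subtracted. Following [1], consider

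$$\mathbf y_{t+1}=\psi\mathbf L_t\mathbf y_t+\varphi\mathbf x_t,\qquad \mathbf z_{t+1}=\mathbf y_{t+1}+c\mathbf x_t. \tag{14}$$

Assume that $\|\mathbf L_t\|\le\varrho$ and $\|\mathbf x_t\|\le x_{\max}$ at all times involved, and that $\mu=|\psi|\varrho<1$. Put

$$R=\|\mathbf y_0\|+\frac{|\varphi|\,x_{\max}}{1-\mu}.$$

Fix a horizon $T\ge1$. The joint Laplacian $\mathbf L_{tv}$ of [1] acts on block vectors $\mathbf w=(\mathbf w_1,\dots,\mathbf w_T)$ by

$$[\mathbf L_{tv}\mathbf w]_{t+1}=\mathbf L_t\mathbf w_t\quad(0\le t<T),\qquad\text{where }\mathbf w_0:=\mathbf w_T.$$

This is the cyclic representation known from periodic systems [7], [8]. Stack the input as $\mathbf s$, with $[\mathbf s]_{t+1}=\mathbf x_t$.

**Theorem 3.** *The matrix $H(\mathbf L_{tv})=c\mathbf I+\varphi(\mathbf I-\psi\mathbf L_{tv})^{-1}$ exists, and*

$$\big\|\mathbf z_T-[H(\mathbf L_{tv})\mathbf s]_T\big\|\le R\,\mu^T. \tag{15}$$

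*Proof.* With respect to the norm $\max_t\|\mathbf w_t\|$, the matrix $\psi\mathbf L_{tv}$ has norm at most $\mu<1$. Hence $\mathbf I-\psi\mathbf L_{tv}$ is injective, and so invertible. The solution of $\mathbf w=\psi\mathbf L_{tv}\mathbf w+\varphi\mathbf s$ satisfies $\max_t\|\mathbf w_t\|\le|\varphi|x_{\max}/(1-\mu)$.

Read block by block, this equation is the state recursion in (14). Subtracting gives

$$\mathbf y_T-\mathbf w_T=(\psi\mathbf L_{T-1})\cdots(\psi\mathbf L_0)(\mathbf y_0-\mathbf w_0),$$

whose norm is at most $R\mu^T$. Adding $c\mathbf x_{T-1}$ to both $\mathbf y_T$ and $\mathbf w_T$ proves (15). $\blacksquare$

If $\mathbf L_{tv}=\mathbf U\boldsymbol\Lambda\mathbf U^{-1}$ is diagonalizable, then $H(\mathbf L_{tv})=\mathbf UH(\boldsymbol\Lambda)\mathbf U^{-1}$. This recovers the conclusion of [1, Section V-B] that the filter keeps its static response in the eigenbasis of $\mathbf L_{tv}$. Such a basis need not exist: for $T=2$, $\mathbf L_0=\mathbf 0$ and $\mathbf L_1\ne\mathbf 0$, the matrix $\mathbf L_{tv}$ is nonzero and nilpotent. Theorem 3 applies regardless.

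It remains to compare the outputs at two different times.

**Theorem 4** (correcting [1, Theorem 6]). *Let $t_1>t_2\ge1$ and $m=t_1-t_2$. Then*

$$\|\mathbf z_{t_1}-\mathbf z_{t_2}\|\le\|\mathbf y_0\|(\mu^{t_1}+\mu^{t_2})+|\varphi|x_{\max}\frac{\mu^{t_2}-\mu^{t_1}}{1-\mu}+|c|\,\|\mathbf x_{t_1-1}-\mathbf x_{t_2-1}\|+\Delta, \tag{16}$$

*where*

$$\Delta=\sum_{t=0}^{t_2-1}\mu^{t_2-1-t}\Big(|\psi|R\,\|\mathbf L_{t+m}-\mathbf L_t\|+|\varphi|\,\|\mathbf x_{t+m}-\mathbf x_t\|\Big).$$

(See the appendix for the proof.)

Up to division by $x_{\max}$, the bound stated in [1] is (16) without $\Delta$. It therefore holds when the graph and the signal repeat with period $m$, and in particular when both are constant. The proof in [1] cancels terms of two sums that in general involve different graphs and inputs.

## V. Numerical Examples

Both corrections are needed already for two nodes joined by one edge. Let $\mathbf u_\pm=(1,\pm1)^{\mathsf T}/\sqrt2$, and take $c=0$ and $\mathbf y_0=\mathbf 0$ throughout. All values below are exact.

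**Periodic stability.** Let $\mathbf L=\mathbf L_{\rm n}-\mathbf I$, so that $\mathbf L\mathbf u_\pm=\mp\mathbf u_\pm$ and $\varrho=1$. Choose $K=2$ with

$$(\theta_0,\psi_0,\varphi_0)=(0,1,0),\qquad(\theta_1,\psi_1,\varphi_1)=(1,-1,1).$$

Then $a(\lambda)=\lambda(1-\lambda)$, so $a(\varrho)=0$ and the condition of [1, Theorem 3] holds. However, $a(-1)=-2$. For $\mathbf x=\mathbf u_+$, identity (9) with $v=1/3$ gives

$$\mathbf z_{2i}=\tfrac13\big(1-(-2)^i\big)\mathbf u_+,$$

which diverges.

**Variations of the signal.** Now use $\mathbf L_{\rm d}$, for which $\mathbf L_{\rm d}\mathbf u_+=\mathbf 0$, $\mathbf L_{\rm d}\mathbf u_-=2\mathbf u_-$ and $\varrho=2$. Set $\psi=1/4$ and $\varphi=1$. For inputs of unit norm, [1, Theorem 6] would give $\|\mathbf z_{t+1}-\mathbf z_t\|\le2^{-t}$. Yet $\mathbf L_t=\mathbf L_{\rm d}$ and $\mathbf x_t=(-1)^t\mathbf u_+$ produce $\mathbf z_{t+1}=(-1)^t\mathbf u_+$, so the distance is always $2$.

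**Variations of the topology.** Keep these coefficients and let $\mathbf x_t=\mathbf u_-$. Let the edge fail at even times, so that $\mathbf L_t=\mathbf 0$ for even $t$ and $\mathbf L_t=\mathbf L_{\rm d}$ for odd $t$. The output alternates between $\mathbf u_-$ and $\frac32\mathbf u_-$. The distance is always $1/2$, which exceeds $2^{-t}$ for $t\ge2$. Hence neither part of $\Delta$ can be dropped.

## VI. Conclusions

In each graph frequency, one period of an ARMA recursion is a scalar difference equation, and any two of its solutions differ by a geometric sequence. Subtracting the constant solution gives the graph frequency response. Subtracting the solution that starts from zero gives the joint transfer function. The convergence rate and the exact stability condition come from the same identity.

On time-varying graphs, subtracting the cyclic solution gives the response in terms of the joint Laplacian. There the filter still forgets its initial state geometrically, but its output need not settle.

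## Appendix

### Proof of Theorem 4

By induction on (14),

$$\|\mathbf y_t\|\le\mu^t\|\mathbf y_0\|+|\varphi|x_{\max}\frac{1-\mu^t}{1-\mu}\le R. \tag{17}$$

The difference $\mathbf d_t=\mathbf y_{t+m}-\mathbf y_t$ satisfies

$$\mathbf d_{t+1}=\psi\mathbf L_{t+m}\mathbf d_t+\psi(\mathbf L_{t+m}-\mathbf L_t)\mathbf y_t+\varphi(\mathbf x_{t+m}-\mathbf x_t).$$

Taking norms and iterating gives

$$\|\mathbf d_{t_2}\|\le\mu^{t_2}\|\mathbf d_0\|+\Delta\le\mu^{t_2}\big(\|\mathbf y_m\|+\|\mathbf y_0\|\big)+\Delta.$$

Bound $\|\mathbf y_m\|$ by the first inequality in (17). Since $\mathbf z_{t_1}-\mathbf z_{t_2}=\mathbf d_{t_2}+c(\mathbf x_{t_1-1}-\mathbf x_{t_2-1})$, the bound (16) follows. $\blacksquare$
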